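\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Necessary and sufficient error conditions for the approximate alternating split Bregman algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating split Bregman algorithm for minimizing $g(u)+f(Lu)$ in Hilbert space is known to converge weakly when there is a saddle point and the error tolerances $\eps_k$ are summable. We determine how far summability can be relaxed, assuming throughout that the subproblems have minimizers. Let $\eta_k$ be the $\ell^2$ norm of the sequence whose $m$-th term is the mean of the last $m$ tolerances at step $k$. If $f$ is Lipschitz, the energy is bounded below and $\eta_k\to0$, then the solutions of the first subproblem form a minimizing sequence, whether or not the infimum is attained. For tolerances tending to zero, this condition is also necessary in \emph{every} weighted least gradient problem in dimension $n\geq2$ whose weight is continuous and positive at some point: the worst limiting energy gap is comparable to $\limsup\eta_k^2$. The condition holds for all square summable tolerances, and for nonincreasing ones it reads $\eps_k=o(k^{-1/2})$. In the class of all convex problems with a saddle point, the same condition characterizes convergence of the residuals. In that class, for nonincreasing tolerances, convergence of the objective values is characterized by $\eps_k=o(k^{-3/4})$.
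\end{abstract}

\section{Introduction}

The alternating split Bregman algorithm of Goldstein and Osher \cite{GO}, a form of the alternating direction method of multipliers, is a standard tool for $\ell^1$ and total variation minimization. Finite-dimensional convergence proofs were given in \cite{COS,Se}. Moradifam and Nachman \cite{MN} treated infinite-dimensional spaces, with a view to the weighted least gradient problems of conductivity imaging. There each step involves a Poisson equation that cannot be solved exactly, so they also allowed summable errors. In this paper we find the exact condition on vanishing errors under which the algorithm still minimizes the least gradient energy.

Let $L:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $g:H_1\to\R\cup\{\infty\}$ and $f:H_2\to\R\cup\{\infty\}$ be proper, convex and lower semi-continuous. The problem is
\[
(P)\qquad \inf_{u\in H_1}E(u),\qquad E(u):=g(u)+f(Lu),
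\]
and the algorithm is the one in Section 3 of \cite{MN}.\\

\textbf{Approximate alternating split Bregman algorithm:}\\

Fix $\lambda>0$, tolerances $\alpha_k,\beta_k\geq0$, and $b^0,d^0\in H_2$. For $k\geq1$:
\begin{enumerate}
\item Choose $u^k$ with $\|Lu^k-Lu^k_{ex}\|\leq\alpha_k$, where $u^k_{ex}$ minimizes
\[g(u)+\frac\lambda2\|b^{k-1}+Lu-d^{k-1}\|^2.\]
\item Choose $d^k$ with $\|d^k-d^k_{ex}\|\leq\beta_k$, where $d^k_{ex}$ minimizes
\[f(d)+\frac\lambda2\|b^{k-1}+Lu^k-d\|^2.\]
\item Set $b^k=b^{k-1}+Lu^k-d^k$.
\end{enumerate}

Any sequence $(u^k,d^k,b^k)$ obtained in this way will be called a \emph{run}. We always assume that $g(u)+\frac\lambda2\|Lu-c\|^2$ has a minimizer for each $c\in H_2$. This is so, for instance, when $L^*L$ is surjective (\cite{MN}, Proposition 1.1).

A \emph{saddle point} is a pair $(\hat u,p)$ with $p\in\partial f(L\hat u)$ and $-L^*p\in\partial g(\hat u)$. One exists exactly when $(P)$ and its dual are both solvable with no duality gap. The convergence theorem of \cite{MN}, which rests on that of Svaiter \cite{Sv}, gives weak convergence of $b^k$ and $d^k$ when there is a saddle point and $\sum(\alpha_k+\beta_k)<\infty$. We shall replace this sum by the following quantity.

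\begin{definition}
Put $x^0=b^0+d^0$, let $d^0_{ex}$ minimize $f(d)+\frac\lambda2\|x^0-d\|^2$, and put $\beta_0=\|d^0-d^0_{ex}\|$. Set $\eps_k=\alpha_k+\beta_{k-1}$ for $k\geq1$ and $\eps_k=0$ for $k\leq0$. Define
\[
\eta_k=\left(\sum_{m=1}^\infty\Big(\frac{\eps_k+\eps_{k-1}+\dots+\eps_{k-m+1}}{m}\Big)^2\right)^{1/2},
\qquad \eta=\limsup_{k\to\infty}\eta_k .
\]
\end{definition}

Clearly $\eta_k\geq\eps_k$. The inequalities of Minkowski and Hardy give, for $0\leq N<k$,
\begin{equation}\label{hardy}
\eta_k\leq2\Big(\sum_{N<j\leq k}\eps_j^2\Big)^{1/2}+\frac1{\sqrt{k-N}}\sum_{j\leq N}\eps_j .
\end{equation}
Hence $\eta=0$ if $\sum\eps_k^2<\infty$, and also if $\eps_k=o(k^{-1/2})$. If $\{\alpha_k\}_{k\geq1}$ and $\{\beta_k\}_{k\geq1}$ are nonincreasing, then $\eta_k\geq\sqrt{k-1}\,\eps_k$, so $\eta=0$ is equivalent to $\eps_k=o(k^{-1/2})$. Finitely many tolerances contribute only $O(k^{-1/2})$ to $\eta_k$. In particular $\eta$ does not depend on $\beta_0$.

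Our first result concerns the residuals.

\begin{theorem}\label{T1}
Suppose that $(P)$ has a saddle point $(\hat u,p)$, and put $\hat x=L\hat u+p/\lambda$. Then every run satisfies, for $k\geq1$,
\begin{equation}\label{res}
\|d^k-Lu^{k+1}\|\leq\sqrt{2/k}\,\|x^0-\hat x\|+92\,\eta_k+\eps_{k+1}.
\end{equation}
Conversely, there is one problem with a saddle point such that, for any tolerances and initial data, some run satisfies $\limsup\|d^k-Lu^{k+1}\|\geq10^{-3}\eta$. Thus the residuals tend to zero for all problems with a saddle point and all runs if and only if $\eta=0$.
\end{theorem}

In the total variation problems that we have in mind, $f$ is Lipschitz. The same condition then gives convergence of the energy, with no averaging of the iterates and no assumption that $(P)$ has a solution. Throughout, $C$ denotes an absolute constant.

\begin{theorem}\label{T2}
Suppose that $f$ is Lipschitz on $H_2$ with constant $\ell>0$, and that $\inf E>-\infty$. If $\eps_k\to0$, then every run satisfies
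\begin{equation}\label{limsup}
\limsup_{k\to\infty}E(u^k_{ex})\leq\inf E+96\,\lambda\eta^2 .
\end{equation}
For arbitrary tolerances and $k\geq16$, every run satisfies
\begin{equation}\label{explicit}
E(u^{k+1}_{ex})-\inf E\leq C(\ell\Delta_k+\lambda\Delta_k^2),
\end{equation}
where
\[
\Delta_k^2=\inf_{v\in H_1}\Big\{\frac{E(v)-\inf E}{\lambda}+\frac{\|Lv-x^0\|^2}{k}\Big\}+\frac{\ell^2}{\lambda^2k}+\eta_k^2+\eps_{k+1}^2 .
\]
\end{theorem}

The energy is evaluated at $u^k_{ex}$ because $g(u^k)$ may be infinite. When $g=0$ we have $|E(u^k)-E(u^k_{ex})|\leq\ell\alpha_k$. Without the Lipschitz hypothesis the threshold changes.

\begin{theorem}\label{T3}
Let $\{\alpha_k\}_{k\geq1}$ and $\{\beta_k\}_{k\geq1}$ be nonincreasing. Then
\[f(d^k_{ex})+g(u^{k+1}_{ex})\to\min E\]
for all problems with a saddle point and all runs if and only if $\eps_k=o(k^{-3/4})$.
\end{theorem}

We now turn to weighted least gradient problems. Let $\Omega\subset\R^n$ be a bounded Lipschitz domain and let $a\in L^2(\Omega)$ be nonnegative. Let $u_\varphi\in H^1(\Omega)$ extend the boundary data $\varphi\in H^{1/2}(\partial\Omega)$. Take $H_1=H^1_0(\Omega)$, $H_2=(L^2(\Omega))^n$, $L=\nabla$, $g=0$ and $f(d)=\int_\Omega a|d+\nabla u_\varphi|$, so that
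\begin{equation}\label{LG}
E(u)=\int_\Omega a\,|\nabla(u+u_\varphi)| .
\end{equation}
When $a$ is the magnitude of the current density produced by the boundary voltage $\varphi$, the voltage potential solves this problem \cite{NTT}. The algorithm was applied to it in \cite{MNT}.

For general data the infimum need not be attained in $H^1_0(\Omega)$. Let $\mathcal M$ be the set of $L^1(\Omega)$ limits of minimizing sequences of $E$. If $\operatorname{ess\,inf}a>0$, this is a nonempty subset of $BV(\Omega)$, the set of generalized minimizers.

Our main result says that the condition $\eta=0$ is necessary for each individual problem of this kind.

\begin{theorem}\label{T4}
Consider (\ref{LG}) with $n\geq2$, and assume that $a$ is continuous and positive at some point of $\Omega$. Fix any $\lambda$, $b^0$, $d^0$, and any tolerances with $\eps_k\to0$. Then
\begin{equation}\label{two}
c_n\lambda\eta^2\leq\sup_{\rm runs}\ \limsup_{k\to\infty}\big(E(u^k)-\inf E\big)\leq96\,\lambda\eta^2,
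\end{equation}
where $c_n>0$ depends only on $n$. In particular the following are equivalent:
\begin{enumerate}
\item[(i)] $\eta=0$;
\item[(ii)] $E(u^k)\to\inf E$ for every run.
\end{enumerate}
If in addition $\operatorname{ess\,inf}a>0$, they are also equivalent to
\begin{enumerate}
\item[(iii)] $\operatorname{dist}_{L^1(\Omega)}(u^k,\mathcal M)\to0$ for every run.
\end{enumerate}
\end{theorem}

When $\mathcal M$ is a single function, (iii) is convergence of the whole sequence in $L^1$. One cannot keep the weak $H^1$ topology of \cite{MN}: as soon as $\sum\eps_k=\infty$, some run is unbounded in $H^1_0(\Omega)$ (Proposition \ref{unb}). We make no claim about convergence of $b^k$ or $\nabla u^k$ for nonsummable errors. Theorem \ref{T2} also gives a stopping rule for noisy weights (Corollary \ref{noise}).

The summability hypothesis goes back to Rockafellar \cite{R} and to Eckstein and Bertsekas \cite{EB}. It is also the hypothesis of \cite{NF}. The closest earlier result to Theorem \ref{T1} is due to Bravo, Cominetti and Pavez-Sign\'e \cite{BCP}. For bounded inexact Krasnosel'ski\u\i--Mann iterations in a Banach space, they estimate the residual in terms of $\sum_{j\leq k}\eps_j(k+1-j)^{-1/2}$. This already yields the exponent $1/2$ for residuals. Theorem \ref{T1} identifies the optimal quantity in Hilbert space, which can be much smaller (Remark \ref{compare}).

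For objective values, nonsummable errors have been handled for averaged iterates of related methods \cite{SLB,RC}. Other work avoids summability by using regularization \cite{LMT}, contractivity \cite{LV}, or relative errors together with strong convexity \cite{LXY}. Square integrable forcing is classical for gradient flows \cite{Br}. That argument uses the decrease of the energy along the unperturbed flow, a property which the split Bregman algorithm lacks. For exact iterations without a saddle point, see \cite{RLY,JLLO}.

\section{Convergence of the residuals}

Dividing $f$ and $g$ by $\lambda$ reduces everything to the case $\lambda=1$, which we assume in the proofs of the four theorems.

If $u$ minimizes $g(u)+\frac12\|Lu-c\|^2$, then $L^*(c-Lu)\in\partial g(u)$. By monotonicity of $\partial g$, the vector $Sc:=Lu$ depends only on $c$, and $2S-Id$ is non-expansive. For $x\in H_2$, let $d(x)$ minimize $f(d)+\frac12\|x-d\|^2$, and put $b(x)=x-d(x)\in\partial f(d(x))$. Let $u(x)$ be a minimizer as above for $c=d(x)-b(x)$. Define
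\begin{align*}
Tx&=b(x)+Lu(x)=\tfrac12x+\tfrac12(2S-Id)(2d(x)-x),\\
Rx&=x-Tx=d(x)-Lu(x).
\end{align*}
This is the Douglas--Rachford operator associated with the algorithm \cite{EB,Se}. It is firmly non-expansive:
\begin{equation}\label{firm}
\|Tx-Ty\|^2+\|Rx-Ry\|^2\leq\|x-y\|^2 .
\end{equation}
Taking $y=Tx$ gives
\begin{equation}\label{mono}
\|RTx\|^2+\|RTx-Rx\|^2\leq\|Rx\|^2 .
\end{equation}
A finite or infinite sequence with $\|x^j-Tx^{j-1}\|\leq\eps_j$ will be called a \emph{perturbed orbit}.

\begin{lemma}\label{reduce}
For every run, $x^k=b^k+d^k$ is a perturbed orbit. Moreover $d^k_{ex}=d(x^k)$, $x^k-x^{k+1}=d^k-Lu^{k+1}$, and
\begin{equation}\label{half}
\|b^k+Lu^{k+1}_{ex}-Tx^k\|\leq\beta_k .
\end{equation}
Conversely, suppose that $g=0$ and $L$ has closed range. Given $e_j\in L(H_1)$ with $\|e_j\|\leq\eps_j$ for $j\geq2$, there is a run with $x^j=Tx^{j-1}+e_j$ for $j\geq2$. In this run $d^{j-1}$ and $u^j$ are exact whenever $e_j=0$.
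\end{lemma}
{\bf Proof.} The two identities follow from $x^k=b^{k-1}+Lu^k$. We also have
\[b^k+Lu^{k+1}_{ex}=\tfrac12x^k+\tfrac12(2S-Id)(2d^k-x^k).\]
This gives (\ref{half}), and hence $\|x^{k+1}-Tx^k\|\leq\alpha_{k+1}+\beta_k$.

In the converse, $S$ is the orthogonal projection onto $L(H_1)$, so $(2S-Id)e_j=e_j$. Take $u^1=u^1_{ex}$ and
\[d^{j-1}=d^{j-1}_{ex}+\frac{\beta_{j-1}}{\eps_j}e_j,\qquad Lu^j=Lu^j_{ex}+\frac{\alpha_j}{\eps_j}e_j,\]
omitting the corrections when $e_j=0$. \hfill$\Box$

\begin{remark}\label{repeat}
Our lower bounds will be proved as follows. Starting from an arbitrary point $x^0$, we choose $k$ and $e_1,\dots,e_k\in L(H_1)$ so that $x^k$ has some undesirable property, with constants independent of $x^0$. We then set $e_{k+1}=0$. Discarding finitely many tolerances and renumbering does not change $\eta$. The construction can therefore be started after the first step, restarted at $x^{k+1}$, and so on. By Lemma \ref{reduce} we obtain one run in which the property occurs infinitely often.
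\end{remark}

Fix $k\geq1$. We divide the steps $1,\dots,k$ into blocks, counting backwards from $k$. Let $I$ be the integer with $2^{I+1}\leq k+1<2^{I+2}$. Put $k_i=k+1-2^i$ for $0\leq i\leq I$, and $k_{I+1}=0$. Define
\[
J_i=\{j:k_{i+1}<j\leq k_i\},\qquad s_i=\sum_{j\in J_i}\eps_j,\qquad D^2=\sum_{i=0}^I2^{-i}s_i^2 .
\]
Then $\#J_i=2^i$ for $i<I$, and $k_I\geq k/2$. For every $j\in J_i$ we have $2^i\leq k+1-j<2^{i+2}$.

\begin{lemma}\label{dyadic}
$\eta_k/4\leq D\leq4\eta_k$.
\end{lemma}
{\bf Proof.} Let $\Sigma_m=\eps_k+\dots+\eps_{k-m+1}$. For $2^{i+2}\leq m<2^{i+3}$ we have $\Sigma_m\geq s_i$, so these $m$ contribute at least $2^{-i-4}s_i^2$ to $\eta_k^2$. Thus $D\leq4\eta_k$.

For $2^i\leq m<2^{i+1}$ we have $\Sigma_m\leq s_0+\dots+s_i$, where $s_l=0$ for $l>I$. Young's inequality for convolutions gives
\[
\eta_k^2\leq\sum_{i\geq0}\Big(\sum_{l\leq i}2^{-(i-l)/2}\,2^{-l/2}s_l\Big)^2\leq(1-2^{-1/2})^{-2}D^2\leq16D^2 .
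\]
\hfill$\Box$\\

Given a perturbed orbit, let $z_i$ be the result of performing the steps of block $J_i$ exactly:
\[
z_I=T^{k_I}x^0,\qquad z_{i-1}=T^{2^{i-1}}x^{k_i}\quad(1\leq i\leq I).
\]
Since $T$ is non-expansive,
\begin{equation}\label{zi}
\|x^{k_i}-z_i\|\leq s_i\qquad(0\leq i\leq I).
\end{equation}
The next lemma shows that the main contributions of different blocks add in squares, as if they were orthogonal, although $T$ is nonlinear.

\begin{lemma}\label{smooth}
For all $y,z\in H_2$ and $m\geq1$,
\[
\|RT^my\|\leq\Big(\|Rz\|^2+\frac{16}{m}\|y-z\|^2\Big)^{1/2}+\frac8m\|y-z\| .
\]
\end{lemma}
{\bf Proof.} Put $r_j=RT^jy$, $\delta_j=\|r_j-r_{j-1}\|$, $A=\|r_m\|$ and $s=\|y-z\|$. Let $\xi_j=T^jy-T^jz$, so that $\|\xi_j\|\leq s$. The vector $RT^jz=r_j-(\xi_j-\xi_{j+1})$ has norm at most $\|Rz\|$. Hence
\[\|r_j\|^2\leq\|Rz\|^2+2\langle r_j,\xi_j-\xi_{j+1}\rangle .\]
Multiply by $j$, sum over $1\leq j\leq m$, and sum by parts. With $N=m(m+1)/2$ we get
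\[
\sum_{j=1}^mj\|r_j\|^2\leq N\|Rz\|^2+2\sum_{j=1}^m\langle jr_j-(j-1)r_{j-1},\xi_j\rangle-2m\langle r_m,\xi_{m+1}\rangle .
\]
Now $\|jr_j-(j-1)r_{j-1}\|\leq\|r_j\|+(j-1)\delta_j$ and $\sum_{j=1}^m\|r_j\|\leq mA+\sum_{j=1}^m(j-1)\delta_j$. So the right side is at most
\[N\|Rz\|^2+4smA+4s\sum_{j=1}^m(j-1)\delta_j .\]
By (\ref{mono}), $\|r_j\|^2\geq A^2+\sum_{j<l\leq m}\delta_l^2$. So the left side is at least
\[NA^2+\frac12\sum_{j=1}^m(j-1)^2\delta_j^2 .\]
Since $4sX-X^2/2\leq8s^2$ for all real $X$, and $N\geq m^2/2$, we conclude that
\[A^2\leq\|Rz\|^2+\frac{16s^2}{m}+\frac{8s}{m}A .\]
The lemma follows. \hfill$\Box$

\begin{proposition}\label{orbit}
Every perturbed orbit satisfies $\|Rx^k\|\leq\|RT^{k_I}x^0\|+92\,\eta_k$.
\end{proposition}
{\bf Proof.} By Lemma \ref{smooth} and (\ref{zi}),
\[
\|Rz_{i-1}\|\leq\big(\|Rz_i\|^2+32\cdot2^{-i}s_i^2\big)^{1/2}+16\cdot2^{-i}s_i\qquad(1\leq i\leq I).
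\]
The function $X\mapsto(X^2+c)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$ for $c\geq0$. Induction therefore gives
\[
\|Rz_0\|\leq\big(\|Rz_I\|^2+32D^2\big)^{1/2}+16\sum_{i=1}^I2^{-i}s_i\leq\|Rz_I\|+22D .
\]
Finally $\|Rx^k\|\leq\|Rz_0\|+s_0$ and $s_0\leq D\leq4\eta_k$. \hfill$\Box$\\

{\bf Proof of (\ref{res}):} The point $\hat x$ is fixed by $T$. Summing (\ref{firm}) with $y=\hat x$ and using (\ref{mono}) gives the familiar bound $(m+1)\|RT^mx^0\|^2\leq\|x^0-\hat x\|^2$. Take $m=k_I$ and apply Proposition \ref{orbit}. By Lemma \ref{reduce}, $\|d^k-Lu^{k+1}\|\leq\|Rx^k\|+\eps_{k+1}$. \hfill$\Box$\\

The converse part of Theorem \ref{T1} is proved in Section 5.

\begin{remark}\label{compare}
Proposition \ref{orbit} uses only (\ref{firm}), so it applies to the inexact proximal point algorithm for any maximal monotone operator. To compare it with \cite{BCP}, note that Minkowski's inequality gives
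\[\eta_k\leq\sqrt2\sum_{j\leq k}\eps_j(k+1-j)^{-1/2}.\]
The sum on the right need not tend to zero for square summable errors. Take disjoint intervals $(K_\nu-N_\nu,K_\nu]$ with $N_\nu=2^{\nu^2}$. Put $\eps_{K_\nu+1-m}=m^{-1/2}/\log N_\nu$ for $1\leq m\leq N_\nu$, and $\eps_j=0$ elsewhere. Then $\sum\eps_j^2<\infty$, but the sum is at least $1$ at every $k=K_\nu$.
\end{remark}

\section{Convergence of the energy}

We begin with two inequalities that hold for general $f$. The first is the basic inequality of Davis and Yin \cite{DY}.

\begin{lemma}\label{basic}
For all $x\in H_2$ and $v\in H_1$,
\begin{equation}\label{b1}
f(d(x))+g(u(x))\leq E(v)+\langle Rx,Tx-Lv\rangle .
\end{equation}
In a run, put $\rho_k=\|Rx^k\|+2\beta_k$ for $k\geq0$. Then $\|d^k_{ex}-Lu^{k+1}_{ex}\|\leq\rho_k$ and
\begin{equation}\label{b2}
f(d^k_{ex})+g(u^{k+1}_{ex})\leq E(v)+\rho_k\big(\|x^k-Lv\|+2\|b(x^k)\|+\rho_k\big).
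\end{equation}
\end{lemma}
{\bf Proof.} If $b\in\partial f(d)$ and $L^*c\in\partial g(u)$, the two subgradient inequalities add up to
\[
f(d)+g(u)\leq E(v)+\langle b+c,Lu-Lv\rangle+\langle b,d-Lu\rangle .
\]
For (\ref{b1}), take $(d,b,u)=(d(x),b(x),u(x))$ and $c=Rx-b$.

For (\ref{b2}), take $d=d^k_{ex}$, $b=b(x^k)$, $u=u^{k+1}_{ex}$ and $c=d^k-b^k-Lu$. By (\ref{half}), $\|d^k-Lu\|\leq\|Rx^k\|+\beta_k$. Hence both $d-Lu$ and $b+c=(d^k-Lu)+(d^k-d)$ have norm at most $\rho_k$. It remains to note that $\|Lu-x^k\|\leq\rho_k+\|b\|$. \hfill$\Box$\\

For the rest of this section $f$ is $\ell$-Lipschitz, so that $\|b(x)\|\leq\ell$. Adding a constant to $g$, we assume $\inf E=0$. As a substitute for the distance to a minimizer we use, in the spirit of \cite{JLLO}, the envelopes
\[
E_t(x)=\inf_{v\in H_1}\Big\{E(v)+\frac{\|x-Lv\|^2}{t}\Big\},\qquad t>0 .
\]
For fixed $x$, $E_t(x)$ decreases to $0$ as $t\to\infty$. Also $E_{t/2}\leq2E_t$ and
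\begin{equation}\label{shift}
E_{s+t}(x)\leq E_s(z)+\frac{\|x-z\|^2}{t}.
\end{equation}
From (\ref{b2}) we obtain, for $t\geq8$,
\begin{equation}\label{last}
E(u^{k+1}_{ex})\leq E_t(x^k)+t\rho_k^2+3\ell\rho_k .
\end{equation}
The same holds with any $x$, $u(x)$ and $\|Rx\|$ in place of $x^k$, $u^{k+1}_{ex}$ and $\rho_k$. Indeed, this is the case $k=0$, $d^0=d(x)$, $b^0=b(x)$.

The function $q\mapsto\inf_u\{g(u)+f(Lu+q)\}$ is convex and $\ell$-Lipschitz, and it vanishes at $0$. Let $p$ be a subgradient at $0$. Then $\|p\|\leq\ell$ and $f(d)+g(u)\geq\langle p,d-Lu\rangle$ for all $d$ and $u$. Together with (\ref{b1}) this gives
\begin{equation}\label{dual}
0\leq E(v)+\langle Rx,Tx-Lv-p\rangle .
\end{equation}
With $q=Lv+p$, this reads $\|Rx\|^2\leq2E(v)+\|x-q\|^2-\|Tx-q\|^2$. Summing along an exact orbit and using (\ref{mono}), we find
\begin{equation}\label{exactres}
\|RT^mx\|^2\leq2E_m(x)+2\ell^2/m .
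\end{equation}

The next lemma is the main step. The coefficient of $E_m(x)$ in it is exactly $1$, which will allow us to apply it on an unbounded number of blocks. The device of moving the comparison point towards the current iterate comes from the last-iterate analysis of subgradient methods by Zamani and Glineur \cite{ZG}. Here $f$ and $g$ are evaluated at different points, and we compensate by shifting the argument of $f$.

\begin{lemma}\label{env}
For all $x\in H_2$, $m\geq1$ and $t>0$,
\[E_t(T^mx)\leq E_m(x)+\frac{36\,\ell^2}{t}.\]
\end{lemma}
{\bf Proof.} For $\tau>0$ define
\[
\Phi_\tau(x)=\inf_{v\in H_1}\Big\{g(v)+f(Lv-Y)+\frac\tau2\|Y\|^2\Big\},\qquad\hbox{where }Y=\frac{x-Lv}{\tau}.
\]
Since $\ell\|Y\|\leq\frac\tau4\|Y\|^2+\ell^2/\tau$, we have
\begin{equation}\label{comp}
E_{4\tau}-\ell^2/\tau\leq\Phi_\tau\leq E_\tau+\ell^2/\tau .
\end{equation}
We claim that for $\tau>1$
\begin{equation}\label{step}
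\Phi_{\tau-1}(Tx)\leq\Phi_\tau(x)+8\mu\ell^2,\qquad\mu:=\frac1{\tau-1}-\frac1\tau .
\end{equation}
Write $\theta=1/\tau$, and write $d,b,u,r$ for $d(x),b(x),u(x),Rx$. Given $v$ with $g(v)<\infty$, put
\[
Z=\theta(Tx-Lv)=Y-\theta r,\qquad v'=(1-\theta)v+\theta u,\qquad Y'=\frac{Tx-Lv'}{\tau-1}.
\]
From $Tx=Lu+b$ and $d=Lu+r$ we get
\[
Y'=Z+\mu b,\qquad Lv'-Y'=(1-\theta)(Lv-Y)+\theta d-\theta Y-\mu b .
\]
Let $A=g(v)+f(Lv-Y)$ and $A'=g(v')+f(Lv'-Y')$. By convexity and the Lipschitz bound,
\[A'\leq(1-\theta)A+\theta\big(f(d)+g(u)\big)+\theta\ell\|Y\|+\mu\ell^2 .\]
By (\ref{b1}), $f(d)+g(u)\leq A+\ell\|Y\|+\tau\langle r,Z\rangle$. Therefore
\[A'\leq A+\langle r,Z\rangle+2\theta\ell\|Y\|+\mu\ell^2 .\]
For the quadratic terms,
\begin{align*}
\frac\tau2\|Y\|^2&=\frac\tau2\|Z\|^2+\langle r,Z\rangle+\frac\theta2\|r\|^2,\\
\frac{\tau-1}2\|Y'\|^2&\leq\frac{\tau-1}2\|Z\|^2+\theta\ell\|Z\|+\frac12\theta\mu\ell^2 .
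\end{align*}
Using $\|Y\|\leq\|Z\|+\theta\|r\|$, $\theta<1$ and $\theta^2\leq\mu$, we obtain
\begin{align*}
&\Big(A'+\frac{\tau-1}2\|Y'\|^2\Big)-\Big(A+\frac\tau2\|Y\|^2\Big)\\
&\qquad\leq\Big(3\theta\ell\|Z\|-\frac12\|Z\|^2\Big)+\Big(2\theta^2\ell\|r\|-\frac\theta2\|r\|^2\Big)+\frac32\mu\ell^2\\
&\qquad\leq\Big(\frac92\theta^2+2\theta^3+\frac32\mu\Big)\ell^2\leq8\mu\ell^2 .
\end{align*}
This proves (\ref{step}). Applying it $m$ times gives, for every $\tau>0$,
\[\Phi_\tau(T^mx)\leq\Phi_{\tau+m}(x)+8\ell^2\Big(\frac1\tau-\frac1{\tau+m}\Big).\]
By (\ref{comp}), $E_{4\tau}(T^mx)\leq E_{\tau+m}(x)+9\ell^2/\tau$. Take $\tau=t/4$. \hfill$\Box$\\

The bound (\ref{exactres}) is small only if $E_m(x)$ is small. To reach the quadratic dependence on $\eta$ in (\ref{limsup}), we need a bound that is small as soon as $E_m(x)$ is bounded.

\begin{lemma}\label{decay}
For all $x\in H_2$ and $m\geq1$,
\[\|RT^{2m}x\|\leq13\,m^{-1/4}\big(E_m(x)+37\ell^2\big)^{1/2}.\]
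\end{lemma}
{\bf Proof.} Let $y=T^mx$ and $t=\sqrt m$. The contraction $z\mapsto(y+tTz)/(1+t)$ has a fixed point $z$, and $z+tRz=y$. Apply (\ref{dual}) at $z$, where $Tz=y-(t+1)Rz$. This gives
\[
(t+1)\|Rz\|^2\leq E(v)+\langle Rz,y-Lv-p\rangle\leq E(v)+\|y-Lv\|^2+\ell^2+\tfrac12\|Rz\|^2 .
\]
Hence $t\|Rz\|^2\leq E_1(y)+\ell^2\leq E_m(x)+37\ell^2$, by Lemma \ref{env}. Since $\|y-z\|=\sqrt m\,\|Rz\|$, Lemma \ref{smooth} gives $\|RT^my\|\leq(\sqrt{17}+8)\|Rz\|$. \hfill$\Box$

\begin{proposition}\label{chain}
Let $x^0,\dots,x^k$ be a perturbed orbit, and let $t$ be a power of $2$ with $8\leq t\leq k/2$. Then
\begin{align}
E_t(x^k)&\leq E_{k/2}(x^0)+96\,\eta_k^2+C\ell^2/t,\label{c1}\\
\|Rx^k\|&\leq Ct^{-1/4}\big(E_{k/2}(x^0)+\eta_k^2+\ell^2\big)^{1/2}+\sum_{k-t<j\leq k}\eps_j .\label{c2}
\end{align}
\end{proposition}
{\bf Proof.} Put $G_i=E_{2^{i-2}}(z_i)$. Lemma \ref{env} gives $G_I\leq E_{k/2}(x^0)+144\,\ell^22^{-I}$. The same lemma, with (\ref{zi}) and (\ref{shift}), gives
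\[
G_{i-1}\leq E_{2^{i-1}}(x^{k_i})+144\,\ell^22^{1-i}\leq G_i+4\cdot2^{-i}s_i^2+144\,\ell^22^{1-i}.
\]
Consequently, for $0\leq i\leq I$,
\begin{equation}\label{Gi}
G_i\leq E_{k/2}(x^0)+4D^2+288\,\ell^22^{-i}.
\end{equation}
Write $t=2^{i+1}$, so that $2\leq i<I$, and let $z=T^{2^i-1}z_i$. Then
\[\|x^k-z\|\leq s_0+\dots+s_i\leq\min\Big\{\sqrt t\,D,\ \sum_{k-t<j\leq k}\eps_j\Big\}.\]
By (\ref{shift}) and Lemma \ref{env},
\[E_t(x^k)\leq E_{t/2}(z)+2D^2\leq G_i+72\,\ell^2/t+2D^2 .\]
Since $6D^2\leq96\eta_k^2$, (\ref{c1}) follows from (\ref{Gi}).

By (\ref{mono}) and Lemma \ref{decay} with $m=2^{i-2}$, we have $\|Rz\|\leq Ct^{-1/4}(G_i+\ell^2)^{1/2}$. As $R$ is non-expansive, (\ref{c2}) follows. \hfill$\Box$\\

{\bf Proof of Theorem \ref{T2}:} For (\ref{limsup}) we may assume $\eta<\infty$. In (\ref{c2}) let $k\to\infty$ and then $t\to\infty$. Since $\eps_k\to0$, this shows that $\rho_k\to0$. Now (\ref{last}) and (\ref{c1}) give
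\[\limsup_{k\to\infty}E(u^k_{ex})\leq96\eta^2+C\ell^2/t\]
for arbitrarily large $t$, which proves (\ref{limsup}).

For (\ref{explicit}), Proposition \ref{orbit} and (\ref{exactres}) give $\rho_k\leq C\Delta_k$. Let $t$ be the largest power of $2$ not exceeding $\max\{8,\ell/\Delta_k\}$. Since $\ell/\Delta_k\leq\sqrt k$ and $k\geq16$, we have $t\leq k/2$. Also $\ell^2/t\leq2\ell\Delta_k$ and $t\Delta_k^2\leq8\Delta_k^2+\ell\Delta_k$. Insert these bounds in (\ref{last}) and (\ref{c1}). \hfill$\Box$

\section{Weighted least gradient problems}

In the setting of (\ref{LG}), $f$ is Lipschitz with constant $\|a\|_{L^2}$, and $S$ is the orthogonal projection $P$ onto $\nabla H^1_0(\Omega)$. With $\lambda=1$, the field $b(x)$ is the pointwise projection of $x+\nabla u_\varphi$ onto the ball of radius $a$. Moreover
\begin{equation}\label{TLG}
\nabla u(x)=P(x-2b(x)),\qquad Tx=Px+(Id-2P)b(x).
\end{equation}
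Suppose that $\psi\in H^1_0(\Omega)$ and that $\nabla\psi$ vanishes outside a set $A$. Then $b(x+\nabla\psi)-b(x)$ vanishes outside $A$ and is bounded by $2a$. Since $Id-2P$ is an isometry,
\begin{align}
\|T(x+\nabla\psi)-Tx-\nabla\psi\|&\leq2\|a\|_{L^2(A)},\label{sup1}\\
\|\nabla\big(u(x+\nabla\psi)-u(x)-\psi\big)\|&\leq4\|a\|_{L^2(A)}.\label{sup2}
\end{align}
These bounds do not depend on the size of $\psi$. Thus the algorithm is slow to remove an error concentrated on a thin set. We shall place the errors of each block in a thin spherical shell, so that together they build a jump across a small sphere.\\

{\bf Proof of Theorem \ref{T4}:} The upper bound in (\ref{two}) follows from Theorem \ref{T2}, so (i) implies (ii). If $\operatorname{ess\,inf}a>0$, minimizing sequences are bounded in $W^{1,1}_0(\Omega)$ and hence precompact in $L^1(\Omega)$. So (ii) implies (iii).

Now let $0<h<\eta$. We construct a run for which (ii) and (iii) fail. Write $\Gamma(u)=E(u)-\inf E$ and set
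\[
C_0=25000,\qquad\kappa=\frac1{18\,n\,2^{n-1}C_0},\qquad\gamma=C_0\kappa^2(h/4)^2 .
\]

\emph{Step 1: a functional that is small on near-minimizers.} Choose a ball in $\Omega$ on which $a_0\leq a\leq2a_0$ for some $a_0>0$. Let $B_r$ denote the concentric ball of radius $r$. Take $\varrho$ so small that $B_{4\varrho}$ lies in the chosen ball, and let $B'$ be a translate of $B_\varrho$ by a vector of length $3\varrho$. Then $B'$ is disjoint from $B_{2\varrho}$. The linear functional
\[\Lambda(w)=\frac{a_0}{3\varrho}\Big(\int_{B_\varrho}w-\int_{B'}w\Big)\]
is continuous on $L^1(\Omega)$. Integration along the translation gives $|\Lambda(w)|\leq\int_\Omega a|\nabla w|$ for $w\in H^1(\Omega)$.

Let $\tau_M$ denote truncation at the levels $\pm M$. For $u\in H^1_0(\Omega)$ put $w=u+u_\varphi$. The function $\tau_Mw+u_\varphi-\tau_Mu_\varphi$ has trace $\varphi$, so its weighted total variation is at least $\inf E$. It follows that
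\[
\int_{\{|w|>M\}}a|\nabla w|\leq\Gamma(u)+\omega_M,\qquad\omega_M:=\int_{\{|u_\varphi|>M\}}a|\nabla u_\varphi| .
\]
Writing $w=(w-\tau_Mw)+\tau_Mw$, we get
\[|\Lambda(w)|\leq\Gamma(u)+\omega_M+\frac{2Ma_0|B_\varrho|}{3\varrho}.\]
Fix $M$ with $\omega_M\leq\gamma/2$. Since $n\geq2$, we can then fix $\varrho$ so that the last term is at most $\gamma/2$. Thus
\begin{equation}\label{Lam}
|\Lambda(u+u_\varphi)|\leq\Gamma(u)+\gamma\qquad\hbox{for all }u\in H^1_0(\Omega).
\end{equation}
By continuity, $|\Lambda(u+u_\varphi)|\leq\gamma$ for all $u\in\mathcal M$.

\emph{Step 2: the errors.} Let $x^0$ be arbitrary. By Lemma \ref{dyadic}, $D\geq h/4$ for infinitely many $k$. All limits below are taken along these $k$. For each of them, multiply $\eps_1,\dots,\eps_k$ by a common factor at most $1$ so that $D=h/4$. Since $\eps_j\to0$, we have $s_i\to0$ for each fixed $i$. As $\sum2^{-i}s_i^2$ stays bounded, it follows that
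\begin{equation}\label{thin}
\sum_{i=0}^I4^{-i}s_i^2\to0 .
\end{equation}
For large $k$ we can therefore choose disjoint concentric shells $A_0,\dots,A_I\subset B_{2\varrho}\setminus B_\varrho$ with
\[a_0|A_i|^{1/2}=\kappa\,2^{-i}s_i .\]
Let $\psi_i$ be the radial nonincreasing Lipschitz function that vanishes outside $B_{2\varrho}$, has $|\nabla\psi_i|=|A_i|^{-1/2}$ on $A_i$, and has zero gradient elsewhere. (If $s_i=0$, let $\psi_i=0$.) Then $\|\nabla\psi_i\|\leq1$, and on $B_\varrho$ we have $\psi_i\geq|A_i|^{1/2}/|\partial B_{2\varrho}|$. Put
\[
e_j=\eps_j\nabla\psi_i\quad(j\in J_i),\qquad x^j=Tx^{j-1}+e_j,\qquad\psi=\sum_{i=0}^Is_i\psi_i .
\]
Since $|\partial B_{2\varrho}|=n2^{n-1}|B_\varrho|/\varrho$,
\begin{equation}\label{jump}
\Lambda(\psi)\geq\frac{a_0}{3n2^{n-1}}\sum_{i=0}^Is_i|A_i|^{1/2}=\frac{\kappa D^2}{3n2^{n-1}}=6\gamma .
\end{equation}

\emph{Step 3: the algorithm does not cancel the jump.} Let $y^j=x^j-(e_1+\dots+e_j)$, so that $y^0=x^0$ and $y^k=x^k-\nabla\psi$. For $j\in J_i$, the sum $e_1+\dots+e_{j-1}$ is a gradient supported in $A_i\cup\dots\cup A_I$. By (\ref{sup1}), $y^j$ is a perturbed orbit with tolerances
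\[
\eps_j'=4\kappa\Big(\sum_{l=i}^I4^{-l}s_l^2\Big)^{1/2}\qquad(j\in J_i).
\]
By (\ref{thin}), $\max_j\eps'_j\to0$. The set $J_0\cup\dots\cup J_l$ has fewer than $2^{l+2}$ elements, so $\sum_j(\eps_j')^2\leq64\kappa^2D^2$. By (\ref{hardy}), the corresponding quantity $\eta_k'$ satisfies $(\eta_k')^2\leq256\kappa^2D^2$.

The orbit $y^j$ depends on $k$, but its initial point does not, and Proposition \ref{chain} holds for each $k$ separately. As in the proof of (\ref{limsup}), the bound (\ref{c2}) gives $Ry^k\to0$. Then (\ref{last}) and (\ref{c1}) give
\[\limsup\Gamma(u(y^k))\leq96\cdot256\,\kappa^2D^2<\gamma .\]
By (\ref{Lam}), $\Lambda(u(y^k)+u_\varphi)\geq-2\gamma$ for large $k$. On the other hand, (\ref{sup2}) and (\ref{thin}) show that $u(x^k)-u(y^k)-\psi\to0$ in $H^1_0(\Omega)$. With (\ref{jump}) we conclude that
\[\Lambda(u(x^k)+u_\varphi)\geq3\gamma\qquad\hbox{for large }k.\]

\emph{Step 4: conclusion.} Neither $\Lambda$ nor $\gamma$ depends on $x^0$. By Remark \ref{repeat}, there is a run with $\Lambda(u^k+u_\varphi)\geq3\gamma$ for infinitely many $k$. For these $k$, Step 1 gives
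\[\Gamma(u^k)\geq2\gamma,\qquad\operatorname{dist}_{L^1(\Omega)}(u^k,\mathcal M)\geq6\varrho\gamma/a_0 .\]
So (ii) and (iii) fail. Letting $h\uparrow\eta$ gives the lower bound in (\ref{two}), with $c_n=C_0\kappa^2/8$. \hfill$\Box$\\

A simpler use of concentrated errors shows that summability is necessary for weak convergence in $H^1$.

\begin{proposition}\label{unb}
For any problem (\ref{LG}) and any initial data, if $\sum\eps_k=\infty$, then there is a run in which $\{u^k\}$ is unbounded in $H^1_0(\Omega)$.
\end{proposition}
{\bf Proof.} Take $\lambda=1$. Given $x^0$ and $k$, choose $\psi\in C_c^\infty(\Omega)$ with $\|\nabla\psi\|=1$, $\langle x^0,\nabla\psi\rangle\geq0$ and $\|a\|_{L^2(\operatorname{supp}\psi)}\leq1/k$. Let $e_j=\eps_j\nabla\psi$. By (\ref{TLG}), $PTx=Px-Pb(x)$, so
\[\langle x^k,\nabla\psi\rangle\geq\eps_1+\dots+\eps_k-1 .\]
Hence $\|\nabla u(x^k)\|\geq\eps_1+\dots+\eps_k-3$, which is as large as we please. Repeat as in Remark \ref{repeat}. \hfill$\Box$\\

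In conductivity imaging the weight is measured. Noise in it acts as an error of constant size at every step.

\begin{corollary}\label{noise}
Consider (\ref{LG}), and let $a^\delta\geq0$ satisfy $\|a^\delta-a\|_{L^2}\leq\delta$. Let $u^k_\delta$ be produced by the exact algorithm with weight $a^\delta$ and fixed $\lambda,b^0,d^0$. If $k(\delta)\to\infty$ and $k(\delta)\delta^2\to0$ as $\delta\to0$, then $E(u_\delta^{k(\delta)})\to\inf E$. If also $\operatorname{ess\,inf}a>0$, then $\operatorname{dist}_{L^1(\Omega)}(u_\delta^{k(\delta)},\mathcal M)\to0$.
\end{corollary}
{\bf Proof.} The projection onto a ball is a $1$-Lipschitz function of the radius. So the noisy iterates form a run for the weight $a$, with $\alpha_k=0$ and $\beta_k=\delta/\lambda$ for $k\geq1$. By (\ref{hardy}), $\eta_k\leq2\sqrt k\,\delta/\lambda+\beta_0/\sqrt{k-1}$. The first assertion now follows from (\ref{explicit}), and the second from compactness in $L^1(\Omega)$. \hfill$\Box$

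\section{Sharpness for general convex problems}

In both examples below, $g=0$, $L$ is the inclusion of a closed subspace, and $(0,0)$ is a saddle point. The operator $T$ is linear, so
\[x^k=T^kx^0+\sum_{j=1}^kT^{k-j}e_j .\]
Changing the sign of all the $e_j$ if necessary, we can make any given seminorm of $x^k$ at least as large as that of the sum. We may therefore ignore $x^0$ when applying Remark \ref{repeat}.\\

{\bf End of the proof of Theorem \ref{T1}:} Let $H_2=L^2((0,1);\mathbb C)$, regarded as a real Hilbert space, and let $H_1$ consist of the real-valued functions. Let $f$ be the indicator function of the subspace $\{d:e^{-\mathrm i\theta}d(\theta)\in\R\hbox{ a.e.}\}$. Then $T$ is multiplication by $e^{-\mathrm i\theta}\cos\theta$, and $R$ is multiplication by a function of modulus $\sin\theta$.

Let $\chi_l$ be the characteristic function of $(2^{-(l+1)/2},2^{-l/2})$, normalized in $L^2$. For $j\in J_l$ put $\tilde e_j=\eps_je^{\mathrm i(k-j)\theta}\chi_l$. On the support of $\chi_l$ we have
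\[(\cos\theta)^{k-j}\geq e^{-(k-j)\theta^2}\geq e^{-4},\qquad\sin\theta\geq2^{-l/2-1}.\]
The $\chi_l$ have disjoint supports, so $\|R\sum_jT^{k-j}\tilde e_j\|\geq e^{-4}D/2$.

Since $T$ is complex linear, one of the choices $e_j=\operatorname{Re}\tilde e_j$ and $e_j=\operatorname{Im}\tilde e_j$ gives at least half of this value. Both choices lie in $L(H_1)$. By Lemma \ref{dyadic} we can thus achieve
\[\|Rx^k\|\geq e^{-4}\eta_k/16\geq10^{-3}\eta_k\]
for any given $k$. When $e_{k+1}=0$ we have $d^k-Lu^{k+1}=Rx^k$, and Remark \ref{repeat} completes the proof. \hfill$\Box$\\

{\bf Proof of Theorem \ref{T3}:} Suppose that $\eps_k=o(k^{-3/4})$. By (\ref{hardy}) with $N=\lfloor k/2\rfloor$, $\eta_k=o(k^{-1/4})$. The proof of (\ref{res}) then gives $\rho_k=o(k^{-1/4})$. Also
\[\|x^k-\hat x\|\leq\|x^0-\hat x\|+\sum_{j\leq k}\eps_j=o(k^{1/4}),\]
and $\|b(x^k)\|=o(k^{1/4})$ because $b$ is non-expansive. By (\ref{b2}) with $v=\hat u$,
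\[f(d^k_{ex})+g(u^{k+1}_{ex})\leq\min E+o(1).\]
The subgradient inequalities at the saddle point bound the left side below by $\min E-\|p\|\rho_k$. This proves sufficiency.

For necessity, let $H_2=\ell^2(\mathbb Z)$ and $H_1=\{u:u(1-l)=u(l)\hbox{ for all }l\}$. Let $f(d)=d(0)^2/2$ if $d(-l)=d(l)$ for all $l$, and $f(d)=\infty$ otherwise. Then $\min E=0$ and $f(d(x))=x(0)^2/8$.

The sequence $2d(x)-x$ takes the value $x(-l)$ at $l\neq0$, and $2S-Id$ is the reflection $l\mapsto1-l$. Hence $(Tx)(l)=\frac12(x(l)+x(l-1))$ for $l\neq1$, and
\[
(T^mx)(0)=\sum_{l=0}^m\pi_m(l)\,x(-l),\qquad\pi_m(l)=2^{-m}\binom ml .
\]
Here $\|\pi_m\|^2=4^{-m}\binom{2m}m\geq\frac12(m+1)^{-1/2}$. Define $e_j\in H_1$, of norm $\eps_j$, by
\[e_j(-l)=e_j(1+l)=\frac{\eps_j\,\pi_{k-j}(l)}{\sqrt2\,\|\pi_{k-j}\|}\qquad(l\geq0).\]
With a suitable common sign, and since the tolerances are nonincreasing,
\[|x^k(0)|\geq\frac12\sum_{j=1}^k\eps_j(k+1-j)^{-1/4}\geq\frac12k^{3/4}\eps_k .\]
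Discarding finitely many tolerances does not change $\limsup k^{3/4}\eps_k$. So Remark \ref{repeat} gives a run with
\[\limsup_{k\to\infty}f(d^k_{ex})\geq\frac1{32}\limsup_{k\to\infty}\big(k^{3/4}\eps_k\big)^2 .\]
The right side is positive unless $\eps_k=o(k^{-3/4})$. \hfill$\Box$

\end{document}
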